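# A pivotal LR-$C(\alpha)$-type test for misspecified models with binding constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dufour and Tuvaandorj (2025) proved that their likelihood ratio (LR)-type $C(\alpha)$ statistic has a chi-square null limit under misspecification and on the boundary of the parameter space, provided the score is centered. When misspecification and a boundary occur together, the population score is a Lagrange multiplier that need not vanish. Their statistic can then diverge under the null.

This paper removes the centering condition. For any system of linear inequality constraints, we construct a randomized statistic whose null limit is $\chi^2_q$ uniformly in the multiplier and in the distance to the boundary. Neither strict complementarity nor a constraint qualification is needed. In smooth models, auxiliary estimates with error $o_P(n^{-1/3})$ suffice. The earlier theorem is the special case in which no constraint may bind.

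Under strict complementarity, the test has the local power of a test that knows the active constraints. Otherwise, it has high power against $n^{-1/2}$-alternatives far from an explicit finite union of subspaces. In the Gaussian model, we prove that no pivotal statistic has any local power on that union.

## 1 Introduction

The $C(\alpha)$ principle of Neyman (1959) makes a test insensitive to the way nuisance parameters are estimated. Dufour and Tuvaandorj (2025), hereafter DT, applied it to the criterion function and obtained an LR-type statistic, $\mathrm{LRC}_\alpha$. Their Theorem 4.1 gives this statistic a $\chi^2_q$ null limit without the information matrix equality and without an interior true value.

The theorem assumes that $n^{1/2}S_n(\theta_0)$, the scaled score, has a centered normal limit. In a misspecified model, however, $\theta_0$ maximizes the population criterion *subject to the constraints*. On the boundary, the population score $\lambda$ is only known to lie in the normal cone. It is nonzero whenever relaxing a constraint would improve the fit to first order, and $\mathrm{LRC}_\alpha$ then typically grows like $n$ under the null. A pretest does not settle the matter, because a multiplier of order $n^{-1/2}$ cannot be consistently distinguished from zero.

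This paper extends the statistic so that the chi-square limit holds for every $\lambda$. There are three results.

1. **Null distribution.** The new statistic $\mathrm{LRC}^*_\alpha$ converges to $\chi^2_q$ along every sequence of null distributions satisfying our assumptions. Constraints may be slack, nearly active, or active with multipliers of any size (Theorem 4.1).
2. **Power.** Under strict complementarity the test behaves as if the active face of the constraint set were known. At other points its local power is bounded below in terms of the distance to a union of subspaces, one for each of the $K$ competing faces (Theorem 4.2).
3. **Optimality.** In the Gaussian model, the same distance bounds the power of every pivotal statistic from above. The worst-case dependence of our guarantee on $K$ is optimal up to a factor of order $(\log K)^{1/2}$ (Theorem 4.3).

The literature on boundary parameters includes Andrews (2001) and Ketz (2018). The closest recent results are the uniform chi-square limits of Fry (2026, Proposition 3.1) and Shedden and Ekvall (2026, Theorem 2). They allow interacting constraints and unequal convergence rates, respectively, but both assume an asymptotically centered score.

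Nonzero multipliers are familiar in stochastic programming (Shapiro, 1989). Hsieh, Shi and Shum (2022), Canen and Song (2025) and Li (2025) construct confidence sets for solutions of constrained problems. Their aim is valid coverage. To our knowledge, no uniformly pivotal subvector statistic with nontrivial local power has been available when the multiplier is unrestricted.

We borrow several ideas. Faces are screened in the manner of Andrews and Soares (2010). A normal vector is split into independent parts by adding noise, as in Rasines and Young (2023). We then add $p$-values modulo one. This is a continuous relative of the similar rejection regions for mediation in van Garderen and van Giersbergen (2020) and Miles and Chambaz (2021), where the null is a union of coordinate subspaces and the estimates are independent. Our upper bounds on power use analytic continuation, in the spirit of the impossibility results of Andrews (2012) and Hirano and Porter (2012).

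Section 2 defines the statistic, and Section 3 works through a case with two faces. Section 4 contains the assumptions and theorems. Section 5 treats M-estimation and survival regression, and Section 6 concludes. Proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $I_d$ for the identity matrix. For a positive semidefinite $A$, $A^{+1/2}$ is the square root of its Moore–Penrose inverse. The $\chi^2_k$ and standard normal distribution functions are $G_k$ and $\Phi$. For $x>0$, $\langle x\rangle$ is the number in $(0,1]$ congruent to $x$ modulo one, and $\langle0\rangle=0$.

Let $F$ be a nonempty face of a polyhedron $\mathcal C$, possibly $\mathcal C$ itself. Its relative interior and affine hull are $\operatorname{ri}F$ and $\operatorname{aff}F$. The parallel linear space is $\operatorname{lin}F$, and the columns of $B_F$ are an orthonormal basis of it. The normal cone of $\mathcal C$ on $\operatorname{ri}F$ is $N_F$. This cone spans $(\operatorname{lin}F)^\perp$ and is contained in the normal cone at every point of $F$. If $F\subseteq F'$, then $N_{F'}$ is a face of $N_F$.

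## 2 Likelihood ratio $C(\alpha)$-type test

Let $L_n(\theta)$ be a criterion function on $\Theta\subseteq\mathbb R^d$, with score $S_n(\theta)$ and symmetric negative Hessian $H_n(\theta)$. Let $I_n(\theta)$ estimate the *centered* asymptotic covariance matrix of the scaled score. For $\psi:\Theta\to\mathbb R^q$ with Jacobian $\dot\psi$, we test
$$
H_0(\psi_0):\ \psi(\theta_0)=\psi_0. \tag{2.1}
$$
We are given an unrestricted estimate $\hat\theta$ and a restricted estimate $\tilde\theta$ with $\psi(\tilde\theta)=\psi_0$.

The constraints that may carry a nonzero multiplier define a fixed polyhedron $\mathcal C\supseteq\Theta$. Apart from this, $\Theta$ is arbitrary. Let $\mathcal F$ be the set of faces of $\mathcal C$ whose relative interior meets $\{\theta\in\Theta:\psi(\theta)=\psi_0\}$.

**A statistic for each face.** Define
$$
Q_n(t;\theta)=L_n(\theta)+S_n(\theta)'(t-\theta)-\tfrac12(t-\theta)'H_n(\theta)(t-\theta),
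$$
$$
M_{n,F}(\theta)=B_F\{B_F'H_n(\theta)B_F\}^{-1}B_F',
$$
with $M_{n,F}=0$ if $F$ is a point. If $\pi$ is the projection of $\theta$ on $\operatorname{aff}F$, the stationary point of $Q_n(\cdot;\theta)$ on $\operatorname{aff}F$ is
$$
t_F(\theta)=\pi+M_{n,F}(\theta)\{S_n(\theta)-H_n(\theta)(\pi-\theta)\}. \tag{2.2}
$$
With $\dot\psi$, $M_{n,F}$ and $I_n$ evaluated at $\tilde\theta$, put
$$
\hat\Omega_F=\dot\psi M_{n,F}I_nM_{n,F}\dot\psi',\qquad
\hat\Gamma_F=\hat\Omega_F^{+1/2}\dot\psi M_{n,F}I_n^{1/2},\qquad
Y_F=n^{1/2}\hat\Omega_F^{+1/2}\dot\psi\,\{t_F(\tilde\theta)-\tilde\theta\}.
$$
The adjusted criteria are $L^u_{n,F}(\theta)=Q_n(t_F(\theta);\theta)$ and $L^r_{n,F}(\tilde\theta)=L^u_{n,F}(\tilde\theta)-\|Y_F\|^2/(2n)$. The statistic for the face $F$ is
$$
\mathrm{LRC}_F=2n\{L^u_{n,F}(\hat\theta)-L^r_{n,F}(\tilde\theta)\}. \tag{2.3}
$$
The same two estimates serve for all faces. The criterion is never evaluated outside $\Theta$.

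**Weights.** Choose $\kappa_n\to\infty$ with $\kappa_n=o(n^{1/2})$, for example $\kappa_n=\log n$. Let
$$
D_F=n^{1/2}\big\{\operatorname{dist}(\hat\theta,F)+\operatorname{dist}(S_n(\hat\theta),N_F)+\|\psi(\hat\theta)-\psi_0\|\big\},
$$
$$
\omega_F=\min\{1,\max(2-D_F/\kappa_n,0)\},\qquad w_F=\omega_F\Big/\sum_{F'\in\mathcal F}\omega_{F'}.
$$
If all $\omega_F$ vanish, set $\mathrm{LRC}^*_\alpha=\infty$.

**Combination.** Draw $\eta_F\sim\mathcal N(0,I_d)$ and $U_F\sim\mathcal U(0,1)$ for $F\in\mathcal F$, independently of each other and of the data. With $\bar\eta=\sum_Fw_F^{1/2}\eta_F$, let
$$
T_F=\mathrm{LRC}_F-\|Y_F\|^2+\big\|w_F^{1/2}Y_F+\hat\Gamma_F(\eta_F-w_F^{1/2}\bar\eta)\big\|^2. \tag{2.4}
$$
Let $\hat q_F$ be the rank of $\dot\psi(\tilde\theta)B_F$. Put $p_F=1-G_{\hat q_F}(T_F)$ if $\hat q_F\ge1$, and $p_F=U_F$ if $\hat q_F=0$. If a required quantity is undefined, put $p_F=1$. Finally,
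$$
p^*=\Big\langle\sum_{F\in\mathcal F}\omega_Fp_F\Big\rangle,\qquad
\mathrm{LRC}^*_\alpha(\psi_0)=G_q^{-1}(1-p^*), \tag{2.5}
$$
where $G_q^{-1}(0)=0$ and $G_q^{-1}(1)=\infty$. The test rejects when $\mathrm{LRC}^*_\alpha(\psi_0)\ge G_q^{-1}(1-\alpha)$, that is, when $p^*\le\alpha$.

**Comparison with the $\mathrm{LRC}_\alpha$ statistic.** If $\operatorname{aff}F=\mathbb R^d$, then $L^u_{n,F}=L_n+\frac12S_n'H_n^{-1}S_n$, and $\|Y_F\|^2$ is the score-type $C(\alpha)$ statistic. In that case (2.3) is exactly DT's statistic. If one face has $\omega_F=1$ and $\hat q_F=q$ while all other weights vanish, the simulated draws drop out and $\mathrm{LRC}^*_\alpha=\max(\mathrm{LRC}_F,0)$.

**Robustness properties.** The face containing $\theta_0$ in its relative interior yields an asymptotically uniform $p$-value, whatever the multiplier. The noise in (2.4) makes the $p$-values asymptotically independent. A sum modulo one is uniform as soon as one independent summand is uniform, so the correct face never has to be identified.

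## 3 Subvector hypothesis

Let $\theta=(\theta_1,\theta_2)'$ with $\theta_2\ge0$, and consider $H_0:\theta_1=0$. Suppose the observations are i.i.d. $\mathcal N(\mu,I_2)$ with average $\bar X$, and
$$
L_n(\theta)=\bar X'\theta-\tfrac12\theta'H\theta,\qquad H=\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix},\qquad 0<|\rho|<1.
$$
The first-order condition is $\mu=H\theta_0+\lambda$. Hence the null holds exactly when $\mu$ lies on one of two rays,
$$
\{s(\rho,1)':s\ge0\}\qquad\text{or}\qquad\{s(0,-1)':s\ge0\}.
$$
The multiplier is zero on the first ray and equals $\mu$ on the second.

The faces $\{\theta_2\ge0\}$ and $\{\theta_2=0\}$ give $Y_j=n^{1/2}\Gamma_j\bar X$, where $\Gamma_1=(1,-\rho)/(1+\rho^2)^{1/2}$ and $\Gamma_2=(1,0)$. DT's statistic is $Y_1^2$. On the second ray it has noncentrality $n\rho^2s^2/(1+\rho^2)$.

Near the corner both weights equal one with probability tending to one. With $\zeta=(\eta_1-\eta_2)/\sqrt2$, formula (2.4) then reads
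$$
T_1=\tfrac12\{\Gamma_1(n^{1/2}\bar X+\zeta)\}^2,\qquad T_2=\tfrac12\{\Gamma_2(n^{1/2}\bar X-\zeta)\}^2 .
$$
These two variables are independent, and $T_j$ is $\chi^2_1$ on the $j$th ray. Thus $\langle p_1+p_2\rangle$, computed from them, is exactly uniform on the whole null. Far from both *lines* containing the rays, $p_1$ and $p_2$ are small and the test rejects.

On the continuation of either ray past the corner, the null is false but the sum remains uniform. Theorem 4.3 shows that every pivotal statistic lacks local power there.

## 4 Asymptotic validity

The distribution of the data may depend on $n$. So may $\theta_0\in\Theta$, $\psi_0$, $\Psi=\dot\psi(\theta_0)$, and the nonrandom quantities $\lambda$, $H$ and $I$ below. All bounds are uniform in $n$. The symbol $\bar\theta$ stands for either $\hat\theta$ or $\tilde\theta$.

**Assumption 1 (Parameter transformation).** The map $\psi$ is differentiable on a ball of fixed radius about $\theta_0$, and $\Psi$ is bounded. For each $F\in\mathcal F$, the rank $q_F$ of $\dot\psi(\theta)B_F$ is constant on this ball, and the nonzero singular values of $\Psi B_F$ are bounded away from zero.

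**Assumption 2 (Auxiliary estimates).** The estimates lie in $\Theta$, satisfy $\psi(\tilde\theta)=\psi_0$, and
$$
\bar\theta-\theta_0=o_P(\kappa_nn^{-1/2}),\qquad
\psi(\bar\theta)-\psi(\theta_0)-\Psi(\bar\theta-\theta_0)=o_P(n^{-1/2}),\qquad
\dot\psi(\tilde\theta)-\Psi=o_P(\kappa_n^{-1}).
$$

**Assumption 3 (Criterion function).**

(a) The remainders in
$$
L_n(\theta)=Q_n(\theta;\theta_0)+R_n(\theta),\qquad S_n(\theta)=S_n(\theta_0)-H_n(\theta_0)(\theta-\theta_0)+r_n(\theta) \tag{4.1}
$$
satisfy $R_n(\bar\theta)=o_P(n^{-1})$ and $r_n(\bar\theta)=o_P(\kappa_n^{-1}n^{-1/2})$.

(b) For some $\lambda$ in the normal cone of $\mathcal C$ at $\theta_0$, and some $I$ with eigenvalues bounded away from zero and infinity,
$$
Z_n=n^{1/2}I^{-1/2}\{S_n(\theta_0)-\lambda\}\xrightarrow{d}\mathcal N(0,I_d).
$$

(c) $H_n(\theta)-H=o_P(\kappa_n^{-2})$ for $\theta\in\{\theta_0,\hat\theta,\tilde\theta\}$, and $I_n(\tilde\theta)-I=o_P(\kappa_n^{-1})$. The matrices $H$ and $(B_F'HB_F)^{-1}$, $F\in\mathcal F$, are bounded.

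The essential change from DT is Assumption 3(b), where they require $\lambda=0$. Assumption 1 is automatic for linear restrictions. The conditions involving $\kappa_n$ are mild: if the errors are $o_P(1)$ on DT's scale, they hold for every sufficiently slow $\kappa_n$. Proposition 5.1 verifies them for any $\kappa_n=O(n^{1/6})$ in smooth models.

**Theorem 4.1 (Null distribution).** *Under Assumptions 1–3 and (2.1),*
$$
\mathrm{LRC}^*_\alpha(\psi_0)\xrightarrow{d}\chi^2_q .
$$
*Consequently, if the assumptions hold along every sequence in a class $\mathcal P$ of null distributions, then*
$$
\sup_{P\in\mathcal P}\ \sup_{x}\ \big|P\{\mathrm{LRC}^*_\alpha(\psi_0)\le x\}-G_q(x)\big|\to0 .
$$

A coin toss is also pivotal, so this theorem must be read together with a power result. Define
$$
M_F=B_F(B_F'HB_F)^{-1}B_F',\qquad \Omega_F=\Psi M_FIM_F\Psi',\qquad \Gamma_F=\Omega_F^{+1/2}\Psi M_FI^{1/2}.
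$$
Fix $\psi_0$ and a point $\theta_*\in\Theta$ with $\psi(\theta_*)=\psi_0$, near which $\psi$ is continuously differentiable. Consider local alternatives with
$$
n^{1/2}(\theta_0-\theta_*)\to u,\qquad n^{1/2}(\lambda-\lambda_*)\to\nu, \tag{4.2}
$$
along which $H$, $I$ and $\Psi$ converge. In the next two theorems these letters denote the limits. Put
$$
\mathcal F_*=\{F\in\mathcal F:\theta_*\in F,\ \lambda_*\in N_F\},\qquad K=|\mathcal F_*|,\qquad b=Hu+\nu,
$$
$$
\delta_F(b)=\|\Omega_F^{+1/2}\Psi M_Fb\|,\qquad \delta(b)=\min_{F\in\mathcal F_*}\delta_F(b).
$$
In the norm $\|I^{-1/2}\cdot\|$, $\delta_F(b)$ is the distance from $b$ to the subspace $V_F=\ker(\Psi M_F)$.

**Theorem 4.2 (Power).** *In (a) and (b), let Assumptions 1–3 and (4.2) hold.*

*(a) Suppose $\theta_*\in\operatorname{ri}F$, $\lambda_*\in\operatorname{ri}N_F$ and $q_F=q$. Then $\mathrm{LRC}^*_\alpha=\max(\mathrm{LRC}_F,0)$ with probability tending to one. Its limit is noncentral $\chi^2_q$ with noncentrality $u'\Psi'\Omega_F^{-1}\Psi u$.*

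*(b) In general,*
$$
\liminf_n P(p^*\le\alpha)\ \ge\ 1-K\,\Phi\Big(\sqrt q+\sqrt{2\log(K/\alpha)}-\frac{\delta(b)}{\sqrt K}\Big).
$$

*(c) If $n^{1/2}\|\psi(\theta_0)-\psi_0\|/\kappa_n\to\infty$ and $\psi(\hat\theta)-\psi(\theta_0)=o_P(\kappa_nn^{-1/2})$, the test rejects with probability tending to one.*

Part (a) is the case of strict complementarity, and it includes interior points. Part (c) includes fixed alternatives and needs no condition on $\tilde\theta$.

To assess part (b), consider the Gaussian model
$$
X_i\ \text{i.i.d.}\ \mathcal N(\mu,I),\qquad L_n(\theta)=\bar X'\theta-\tfrac12\theta'H\theta,\qquad \Theta=\mathcal C,\qquad\psi(\theta)=\Psi\theta. \tag{4.3}
$$
Here $H$ and $I$ are known and positive definite, and $\theta_0$ maximizes $EL_n$ over $\mathcal C$. Let $\lambda_*$ be normal to $\mathcal C$ at $\theta_*$, and let $\mu=H\theta_*+\lambda_*+n^{-1/2}b$. The constrained maximizers of $L_n$ and $EL_n$ are continuous and piecewise affine in $\bar X$ and $\mu$. Hence (4.2) and Assumptions 1–3 hold with the extremum estimators, $I_n=I$, and this same $b$.

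**Theorem 4.3 (Limits on the power of pivotal statistics).** *In model (4.3), let $\beta_n(b)$ be the power of any sequence of tests, randomized or not. Suppose that $\beta_n(b)\to\alpha$ for every $b$ at which the null holds for all $n$.*

*(a) For every $b$,*
$$
\limsup_n\beta_n(b)\le\Phi\{\delta(b)-\Phi^{-1}(1-\alpha)\}.
$$
*If $\delta(b)=0$, then $\beta_n(b)\to\alpha$.*

*(b) If the subspaces $V_F$, $F\in\mathcal F_*$, include $k$ distinct hyperplanes, then*
$$
\limsup_n|\beta_n(b)-\alpha|\le2^{-k/2}\qquad\text{whenever }\ b'I^{-1}b\le k/6 .
$$

Together, Theorems 4.2(b) and 4.3(a) identify the detectable alternatives in this model. Some pivotal statistic has asymptotic power tending to one along a sequence $b_j$ if and only if $\delta(b_j)\to\infty$. The statistic $\mathrm{LRC}^*_\alpha$ achieves this along all such sequences.

**Remark 4.4.**

(1) *DT's theorem is a special case.* Take $\mathcal C=\mathbb R^d$, so that $\lambda=0$ and $\Theta$ is arbitrary. Their assumptions, with $\psi$ continuously differentiable as in their Section 2, imply ours for a slow enough $\kappa_n$. Then $\mathrm{LRC}^*_\alpha=\max(\mathrm{LRC}_\alpha,0)$ with probability tending to one, and Theorem 4.1 gives their conclusion.

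(2) *The statistic has to be modified.* Let $\lambda$, $H$, $I$ and $\Psi$ be fixed, with $H$ nonsingular and $\Psi$ of full row rank. At both estimates, $L_n+\frac12S_n'H_n^{-1}S_n-L_n(\theta_0)$ converges in probability to $\frac12\lambda'H^{-1}\lambda$. Therefore, under the null,
$$
n^{-1}\mathrm{LRC}_\alpha\xrightarrow{p}\lambda'H^{-1}\Psi'(\Psi H^{-1}IH^{-1}\Psi')^{-1}\Psi H^{-1}\lambda .
$$
The limit is positive unless $\Psi H^{-1}\lambda=0$.

(3) *The factor $\sqrt K$ cannot be removed.* Take $\mathcal C=\mathbb R\times[0,\infty)^m$, $\psi(\theta)=\theta_1$, $\theta_*=\lambda_*=0$, $I=I_{m+1}$, and
$$
H=\begin{pmatrix}1&a'\\ a&I_m\end{pmatrix},\qquad \|a\|<1,\quad a_j\ne0\ \text{for all } j .
$$
The normal of $V_F$ is $(1,-a_F')'$, where $a_F$ keeps the entries of $a$ that are free on $F$ and sets the others to zero. Thus $k=K=2^m$. For $b=(t,0,\dots,0)'$ with $t>0$ we have $t/\sqrt2\le\delta(b)\le t$. Every pivotal statistic has limiting power at most $\alpha+2^{-K/2}$ when $t\le\sqrt{K/6}$. Ours attains any prescribed power below one at $t=C\sqrt{K\log K}$, with $C$ independent of $K$.

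(4) *Pivotality has costs.* When $K\ge2$, the test depends on simulated draws. At a boundary point with $\lambda=0$ it can be less powerful than DT's test, which uses the information that $\lambda=0$. If some $F\in\mathcal F_*$ has $q_F=0$, then $\delta\equiv0$ and no pivotal statistic has local power. A conservative test is preferable in that case, and also when $K$ is large.

(5) *A nonrandomized version.* One may reject when every face with $\omega_F>0$ has $\hat q_F\ge1$ and $\mathrm{LRC}_F\ge G_{\hat q_F}^{-1}(1-\alpha)$. This is an intersection–union test (Berger, 1982). By Lemma A.1 applied to the true face, its asymptotic size is at most $\alpha$ uniformly. It need not be similar.

## 5 Applications to M-estimation and survival regression

### 5.1 Smooth M-estimators

Let $L_n(\theta)=n^{-1}\sum_i\ell(X_i,\theta)$ with i.i.d. observations, and let $I_n(\theta)$ be the sample covariance matrix of the individual scores. Take $\lambda$ and $I$ to be the mean and covariance matrix of the score at $\theta_0$, and $H$ the expected negative Hessian there.

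**Proposition 5.1.** *Suppose the following hold uniformly over a class of null distributions.*

- *On the intersection of $\mathcal C$ with a ball of fixed radius about $\theta_0$, $\ell(x,\cdot)$ has three continuous derivatives, one-sided at the boundary. They are bounded by a function $\bar\ell(x)$ with $E\bar\ell(X_i)^4$ bounded.*
- *The vector $\lambda$ is normal to $\mathcal C$ at $\theta_0$, and the eigenvalues of $H$ and $I$ are bounded below by a positive constant.*
- *Assumption 1 holds, and $\dot\psi$ is Lipschitz.*

*If $\kappa_n=O(n^{1/6})$, then Assumptions 2 and 3 hold for any estimates in $\Theta$ with error $o_P(\kappa_nn^{-1/2})$ and $\psi(\tilde\theta)=\psi_0$. If also $\ell(x,\cdot)$ is concave, $\Theta=\mathcal C$ and $\psi$ is linear, both extremum estimators have error $O_P(n^{-1/2})$.*

Taking $\kappa_n=n^{1/6}$ shows that estimates with error $o_P(n^{-1/3})$ suffice.

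### 5.2 Parametric survival regression

DT study Weibull regression with a nondecreasing hazard imposed. For a log duration $y$, coefficients $\beta$ and shape $\gamma$, the criterion is
$$
\ell=\log\gamma+x'\beta+\gamma y-\exp(x'\beta+\gamma y),\qquad \gamma\ge1 .
$$
Let $x$ be bounded, with an intercept in its first position and $Exx'$ positive definite. Suppose the data follow a Weibull model with parameters $(\beta^\circ,\gamma^\circ)$, where $\gamma^\circ>0$ may violate the restriction. If $\gamma^\circ\ge1$, then $\theta_0=(\beta^\circ,\gamma^\circ)$ and $\lambda=0$.

Now let $\gamma^\circ<1$. Put $a=1/\gamma^\circ$, let $\mathcal E$ be standard exponential, and let $e_1$ be the first unit vector. Consider the point
$$
\gamma=1,\qquad\beta=a\beta^\circ-e_1\log E\mathcal E^a .
$$
There $v=\exp(x'\beta+y)$ is independent of $x$ and distributed as $\mathcal E^a/E\mathcal E^a$. The score for $\beta$ is $x(1-v)$, which has mean zero. The score for $\gamma$ has mean
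$$
\lambda_\gamma=1-\operatorname{Cov}(v,\log v)=1-a\{\digamma(1+a)-\digamma(1)\}<0,
$$
where $\digamma$ is the digamma function. By concavity, this point is $\theta_0$.

The Hessian blocks are $H_{\beta\beta}=Exx'$ and $H_{\beta\gamma}=H_{\beta\beta}\{e_1E(v\log v)-\beta\}$. By block inversion, the entry of $H^{-1}\lambda$ belonging to a slope $\beta_j$ is a nonzero multiple of $\beta_j$. By Remark 4.4(2), DT's test therefore rejects the correct value of any nonzero pseudo-true slope with probability tending to one.

Proposition 5.1 applies when $(\beta^\circ,\gamma^\circ)$ ranges over a compact set with $\gamma^\circ>0$. Indeed, $\ell$ is concave, all moments of $v$ and $\log v$ are finite, and $H$ and $I$ are continuous and positive definite. So $\mathrm{LRC}^*_\alpha$ for a slope is uniformly $\chi^2_1$, including along sequences in which $\gamma^\circ$ approaches one from either side. There are two faces, so $K\le2$.

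## 6 Conclusion

A uniform chi-square limit for an LR-type $C(\alpha)$ statistic does not require a centered score. It remains available when misspecification makes linear inequality constraints bind, at no cost in local power under strict complementarity. Where strict complementarity fails, we have determined which local alternatives a pivotal statistic can detect in the Gaussian model, and the proposed test detects all of them.

Our results do not cover binding constraints that cannot be made linear by reparameterization, such as the positive semidefinite cone near its vertex. The logarithmic gap in Remark 4.4(3) also remains open.

## Appendix A. Proofs

Write $\varepsilon_n=\kappa_nn^{-1/2}$. Let $t_F^0$ be the stationary point on $\operatorname{aff}F$ of
$$
Q^0(t)=\lambda'(t-\theta_0)-\tfrac12(t-\theta_0)'H(t-\theta_0).
$$
Define the nonrandom sequences
$$
d_F=n^{1/2}\{\operatorname{dist}(\theta_0,F)+\operatorname{dist}(\lambda,N_F)+\|\psi(\theta_0)-\psi_0\|\},
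$$
$$
a_F=n^{1/2}\{\psi(\theta_0)-\psi_0+\Psi(t_F^0-\theta_0)\},\qquad h_F=\Omega_F^{+1/2}a_F .
$$
By Assumptions 1 and 3, $\Omega_F$ has rank $q_F$, and its nonzero eigenvalues are bounded away from zero and infinity. The matrix $\Gamma_F\Gamma_F'$ is the orthogonal projector on the range of $\Omega_F$, and this range contains $h_F$.

### Two lemmas

**Lemma A.1.** *Under Assumptions 1–3, $D_F=d_F+o_P(\kappa_n)$. If $d_F=O(\kappa_n)$, then $P(\hat q_F=q_F)\to1$ and*
$$
\mathrm{LRC}_F=\|Y_F\|^2+o_P(1),\qquad Y_F=h_F+\Gamma_FZ_n+o_P(1),\qquad\hat\Gamma_F=\Gamma_F+o_P(1).
$$

*Proof.* By (4.1) and Assumptions 2 and 3, each of $\bar\theta-\theta_0$, $S_n(\bar\theta)-\lambda$ and $\psi(\bar\theta)-\psi(\theta_0)$ is $o_P(\varepsilon_n)$. Distance functions are 1-Lipschitz, which gives the first claim. The claim about $\hat q_F$ follows from Assumption 1.

Suppose $d_F=O(\kappa_n)$. Since $N_F\perp\operatorname{lin}F$, we have $\|B_F's\|\le\operatorname{dist}(s,N_F)$ for every $s$. Formula (2.2) and its analogue for $Q^0$ then give
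$$
t_F(\bar\theta)-\bar\theta=O_P(\varepsilon_n),\qquad t^0_F-\theta_0=O(\varepsilon_n),\qquad a_F=O(\kappa_n). \tag{A.1}
$$

We use an identity for two quadratic functions $f$ and $g$ with stationary points $t_f$ and $t_g$ on $\operatorname{aff}F$. Let $H_g$ be the negative Hessian of $g$, and let $M_g=B_F(B_F'H_gB_F)^{-1}B_F'$. We have $B_F'\nabla f(t_f)=B_F'\nabla g(t_g)=0$ and $t_f-t_g\in\operatorname{lin}F$. Hence
$$
t_f-t_g=M_g(\nabla f-\nabla g)(t_f),\qquad g(t_f)-g(t_g)=-\tfrac12(t_f-t_g)'H_g(t_f-t_g). \tag{A.2}
$$

First take $f=Q_n(\cdot;\bar\theta)$ and $g=Q_n(\cdot;\theta_0)$. By (4.1),
$$
(f-g)(t)=R_n(\bar\theta)+r_n(\bar\theta)'(t-\bar\theta)-\tfrac12(t-\bar\theta)'\{H_n(\bar\theta)-H_n(\theta_0)\}(t-\bar\theta).
$$
At $t=t_F(\bar\theta)$, (A.1) and Assumption 3 show that this difference is $o_P(n^{-1})$ and that its gradient is $o_P(n^{-1/2})$. By (A.2),
$$
t_F(\bar\theta)=t_F(\theta_0)+o_P(n^{-1/2}),\qquad L^u_{n,F}(\bar\theta)=L^u_{n,F}(\theta_0)+o_P(n^{-1}). \tag{A.3}
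$$
The second relation holds at both estimates, so $\mathrm{LRC}_F=\|Y_F\|^2+o_P(1)$.

Next take $f=Q^0$, with the same $g$. Then (A.2) and (A.1) give
$$
\begin{aligned}
t_F(\theta_0)-t_F^0&=M_{n,F}(\theta_0)\big[S_n(\theta_0)-\lambda-\{H_n(\theta_0)-H\}(t_F^0-\theta_0)\big]\\
&=n^{-1/2}M_FI^{1/2}Z_n+o_P(n^{-1/2}).
\end{aligned}\tag{A.4}
$$
By Assumption 2, $\Psi(\tilde\theta-\theta_0)=\psi_0-\psi(\theta_0)+o_P(n^{-1/2})$. By (A.1), replacing $\dot\psi(\tilde\theta)$ by $\Psi$ in front of $t_F(\tilde\theta)-\tilde\theta$ causes an error $o_P(n^{-1/2})$. Combining these facts with (A.3) and (A.4),
$$
n^{1/2}\dot\psi(\tilde\theta)\{t_F(\tilde\theta)-\tilde\theta\}=a_F+\Psi M_FI^{1/2}Z_n+o_P(1). \tag{A.5}
$$

Finally, $\hat\Omega_F-\Omega_F=o_P(\kappa_n^{-1})$. With probability tending to one, both matrices have rank $q_F$, so their spectra lie in $\{0\}\cup[c,\infty)$ for a fixed $c>0$. On this set, the function equal to $0$ at $0$ and to $x^{-1/2}$ elsewhere is Lipschitz. Lipschitz functions of symmetric matrices are Lipschitz in the Frobenius norm. Therefore $\hat\Omega_F^{+1/2}-\Omega_F^{+1/2}=o_P(\kappa_n^{-1})$. Since $a_F=O(\kappa_n)$, the remaining claims follow from (A.5) and the definition of $\hat\Gamma_F$. ∎

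**Lemma A.2.** *Let Assumptions 1–3 hold along a subsequence on which $\mathcal F$ and the ranks $q_F$ are constant. Suppose that*
$$
\min\{1,\max(2-d_F/\kappa_n,0)\}\to\bar\omega_F,\qquad \sum_F\bar\omega_F>0 .
$$
*For each $F$ with $\bar\omega_F>0$, suppose that $\Gamma_F$ converges, and that $h_F$ either converges or diverges in norm. Put $\bar w_F=\bar\omega_F/\sum_{F'}\bar\omega_{F'}$ and $\bar\delta_F=\lim\|h_F\|$. Then*
$$
\sum_F\omega_Fp_F\xrightarrow{d}\sum_{F:\,\bar\omega_F>0}\bar\omega_F\bar p_F ,
$$
*where the $\bar p_F$ are independent and distributed as follows:*

- *if $\bar\delta_F=0$, then $\bar p_F$ is uniform on $(0,1)$;*
- *if $0<\bar\delta_F<\infty$, then $\bar p_F=1-G_{q_F}(\bar T_F)$, with $\bar T_F$ noncentral $\chi^2_{q_F}$ of noncentrality $\bar w_F\bar\delta_F^2$;*
- *if $\bar\delta_F=\infty$, then $\bar p_F=0$.*

*Proof.* By Lemma A.1, $\omega_F\to\bar\omega_F$ and $w_F\to\bar w_F$ in probability. Faces with $\bar\omega_F=0$ contribute $o_P(1)$ to the sum. Every other face has $d_F=O(\kappa_n)$, so the lemma gives
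$$
T_F=\big\|w_F^{1/2}h_F+\Gamma_F\xi_{n,F}+o_P(1)\big\|^2+o_P(1),\qquad \xi_{n,F}=w_F^{1/2}Z_n+\eta_F-w_F^{1/2}\bar\eta .
$$
The vectors $\xi_{n,F}$ converge jointly to
$$
\xi_F=\bar w_F^{1/2}Z+\eta_F-\bar w_F^{1/2}\sum_{F'}\bar w_{F'}^{1/2}\eta_{F'},
$$
where $Z\sim\mathcal N(0,I_d)$ is independent of the draws. Since $\sum_F\bar w_F=1$,
$$
\operatorname{Cov}(\xi_F,\xi_{F'})=\big\{(\bar w_F\bar w_{F'})^{1/2}+1\{F=F'\}-(\bar w_F\bar w_{F'})^{1/2}\big\}I_d=1\{F=F'\}I_d .
$$
Thus the $\xi_F$ are independent standard normal vectors, and they are independent of the $U_F$.

If $\bar\delta_F=\infty$, then $T_F\to\infty$ in probability and $p_F\to0$. If $\bar\delta_F<\infty$ and $q_F\ge1$, the limit of $T_F$ is a function of $\xi_F$ alone. It is chi-square with $q_F$ degrees of freedom and noncentrality $\bar w_F\bar\delta_F^2$, because $\Gamma_F\Gamma_F'$ is a projector of rank $q_F$ whose range contains $h_F$. If $q_F=0$, then $h_F=0$, and $p_F=U_F$ with probability tending to one. The continuous mapping theorem completes the proof. ∎

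### Theorem 4.1

Take any subsequence. There are finitely many faces, so we may pass to a further subsequence on which $\mathcal F$, the ranks, and the face $F_0$ with $\theta_0\in\operatorname{ri}F_0$ are constant. By compactness, we may also arrange the convergences required in Lemma A.2.

Under the null, $F_0\in\mathcal F$. By Assumption 3(b), $\lambda\in N_{F_0}$. Hence $d_{F_0}=0$ and $t^0_{F_0}=\theta_0$, which give $\bar\omega_{F_0}=1$ and $h_{F_0}=0$.

By Lemma A.2, $\sum_F\omega_Fp_F$ converges in distribution to $U+W$, where $U$ is uniform and independent of $W\ge0$. This limit has no atoms, so $\langle\cdot\rangle$ is almost surely continuous at it. Conditionally on $W$, the variable $\langle U+W\rangle$ is uniform. Thus $p^*$ is asymptotically uniform along the further subsequence, and hence along the whole sequence. The $\chi^2_q$ limit follows from (2.5).

For the uniform statement, choose $P_n\in\mathcal P$ within $1/n$ of the supremum, and apply Pólya's theorem along this sequence. ∎

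### Theorem 4.2

The normal cone mapping has a closed graph, so $\lambda_*$ is normal to $\mathcal C$ at $\theta_*$. Thus $\mathcal F_*$ contains the face that has $\theta_*$ in its relative interior, and $K\ge1$.

For $F\in\mathcal F_*$ we have $d_F=O(1)$. For any other $F\in\mathcal F$, $d_F$ is at least a positive multiple of $n^{1/2}$ for large $n$. So, with probability tending to one, $\omega_F=1$ on $\mathcal F_*$ and $\omega_F=0$ elsewhere.

Let $F\in\mathcal F_*$. Since $\theta_*\in\operatorname{aff}F$ and $M_F\lambda_*=0$,
$$
t_F^0-\theta_*=M_F\{\lambda-\lambda_*+H(\theta_0-\theta_*)\}.
$$
Also $\psi(\theta_0)-\psi_0=\Psi(\theta_0-\theta_*)+o(n^{-1/2})$. Hence $a_F\to\Psi M_Fb$ and $\|h_F\|\to\delta_F(b)$. Lemma A.2 applies with $\bar w_F=1/K$ on $\mathcal F_*$.

*Part (a).* Let $F'$ be any face with $\theta_*\in F'$ and $\lambda_*\in N_{F'}$. Then $F'\supseteq F$, so $N_{F'}$ is a face of $N_F$. It contains a relative interior point of $N_F$ and therefore equals $N_F$. This forces $F'=F$. Thus $\mathcal F_*=\{F\}$, which gives the first assertion.

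The same argument applies to any face that contains $\theta_0$ in its relative interior for infinitely many $n$. So $\theta_0\in F$ and $\lambda\in N_F$ for large $n$. It follows that $u\in\operatorname{lin}F$ and $\nu\perp\operatorname{lin}F$, whence $M_Fb=u$. Lemma A.1 gives the stated limit.

*Part (b).* If $\delta(b)=0$, one of the summands in Lemma A.2 is uniform, and the power tends to $\alpha$. The claimed lower bound is then at most $1-\Phi(\sqrt{2\log(1/\alpha)})\le\alpha$, so it holds.

Suppose $\delta(b)>0$, and put $c=\sqrt q+\sqrt{2\log(K/\alpha)}$. Gaussian concentration gives $1-G_k((\sqrt k+x)^2)\le e^{-x^2/2}$ for $x\ge0$. Hence $\bar T_F^{1/2}>c$ implies $\bar p_F<\alpha/K$.

Projecting on the direction of the mean shows that $\bar T_F^{1/2}$ is stochastically at least $\delta(b)/\sqrt K+\mathcal N(0,1)$. By the union bound,
$$
P\Big(\sum_{F\in\mathcal F_*}\bar p_F<\alpha\Big)\ge1-K\Phi\{c-\delta(b)/\sqrt K\}.
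$$
A sum smaller than $\alpha$ is unchanged by $\langle\cdot\rangle$. The portmanteau theorem gives the result.

*Part (c).* Here $\min_FD_F/\kappa_n\to\infty$ in probability, so all weights vanish with probability tending to one. ∎

### Theorem 4.3

Put $\mu_*=H\theta_*+\lambda_*$. The statistic $n^{1/2}(\bar X-\mu_*)\sim\mathcal N(b,I)$ is sufficient. So $\beta_n(b)$ is the expectation of a $[0,1]$-valued function of it. By weak-* compactness of the unit ball of $L^\infty$, every subsequence has a further subsequence along which
$$
\beta_n(b)\to\beta(b)=\int\varphi\,d\mathcal N(b,I)\quad\text{for all } b,
$$
for some $\varphi$ with values in $[0,1]$. The function $\beta$ is real analytic. It suffices to prove the assertions for $\beta$.

Fix $F\in\mathcal F_*$ and consider the convex set
$$
\mathcal A_F=H\{\theta\in F:\Psi\theta=\psi_0\}+N_F .
$$
It contains $\mu_*$. If $\mu=H\theta+\lambda$ belongs to it, then $\theta$ satisfies the first-order condition for maximizing $EL_n$ over $\mathcal C$, so the null holds. By convexity, $\mu_*+n^{-1/2}b\in\mathcal A_F$ for all $n$ whenever $b\in\mathcal A_F-\mu_*$. Hence $\beta=\alpha$ on $\mathcal A_F-\mu_*$.

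Since $\operatorname{ri}F$ meets $\{\Psi\theta=\psi_0\}$, the convex set $\mathcal A_F-\mu_*$ spans
$$
H(\operatorname{lin}F\cap\ker\Psi)+(\operatorname{lin}F)^\perp, \tag{A.6}
$$
and has nonempty interior relative to this subspace. Every vector can be written uniquely as $Hu+\nu$ with $u\in\operatorname{lin}F$ and $\nu\perp\operatorname{lin}F$, and $M_F(Hu+\nu)=u$. So (A.6) equals $\ker(\Psi M_F)=V_F$. By analyticity,
$$
\beta=\alpha\quad\text{on } V_F,\ \text{ for every } F\in\mathcal F_* . \tag{A.7}
$$

*Part (a).* We have $\delta_F(b)=\|\Gamma_FI^{-1/2}b\|$, and $\Gamma_F'\Gamma_F$ is the orthogonal projector with kernel $I^{-1/2}V_F$. Thus $\delta_F(b)$ is the distance from $b$ to $V_F$ in the norm $\|I^{-1/2}\cdot\|$, and (A.7) settles the case $\delta(b)=0$.

Otherwise, let $b_0$ be a nearest point of $\bigcup_{F\in\mathcal F_*}V_F$. By (A.7), $\varphi$ has level $\alpha$ under $\mathcal N(b_0,I)$. The Neyman–Pearson lemma bounds its power under $\mathcal N(b,I)$ by $\Phi\{\delta(b)-\Phi^{-1}(1-\alpha)\}$.

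*Part (b).* After a linear change of variables, assume $I=I_d$. Let $Z\sim\mathcal N(0,I_d)$, and let $\mathrm{He}_j$ be the Hermite polynomials. Expanding the likelihood ratio gives
$$
\beta(b)=\alpha+\sum_{j\ge1}g_j(b),\qquad g_j(b)=\frac{\|b\|^j}{j!}\,E\big[\varphi(Z)\,\mathrm{He}_j(b'Z/\|b\|)\big].
$$
Each $g_j$ is a homogeneous polynomial of degree $j$. By (A.7), it vanishes on $k$ distinct hyperplanes. It is therefore divisible by $k$ pairwise nonproportional linear forms, and it is zero for $j<k$.

By the Cauchy–Schwarz and Bessel inequalities, and since $\operatorname{Var}\varphi(Z)\le1/4$,
$$
|\beta(b)-\alpha|\le\frac12\Big(\sum_{j\ge k}\frac{\|b\|^{2j}}{j!}\Big)^{1/2}.
$$
If $\|b\|^2\le k/6$, the bound $j!\ge(j/e)^j$ shows that the $j$th term is at most $2^{-j}$. The right side is then at most $2^{-k/2}$. ∎

### Proposition 5.1

Lyapunov's theorem gives Assumption 3(b). Chebyshev's inequality shows that $H_n(\theta_0)-H$ and $I_n(\theta_0)-I$ are $O_P(n^{-1/2})$. Taylor's theorem and the envelope condition give
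$$
R_n(\bar\theta)=o_P(\varepsilon_n^3),\qquad r_n(\bar\theta)=o_P(\varepsilon_n^2).
$$
Likewise, $H_n(\bar\theta)-H$, $I_n(\tilde\theta)-I$ and $\dot\psi(\tilde\theta)-\Psi$ are $o_P(\varepsilon_n)$, and the linearization error of $\psi$ is $o_P(\varepsilon_n^2)$. Since $\kappa_n^3=O(n^{1/2})$, these rates imply Assumptions 2 and 3.

For the last assertion, there are fixed $c,\epsilon>0$ such that, with probability tending to one, $H_n(\theta)\succeq cI_d$ at all $\theta\in\mathcal C$ within $\epsilon$ of $\theta_0$. For these $\theta$ we have $\lambda'(\theta-\theta_0)\le0$, and so
$$
L_n(\theta)-L_n(\theta_0)\le\|S_n(\theta_0)-\lambda\|\,\|\theta-\theta_0\|-\tfrac c2\|\theta-\theta_0\|^2 .
$$
The right side is negative when $\|\theta-\theta_0\|>2\|S_n(\theta_0)-\lambda\|/c$. By concavity, $L_n(\theta)<L_n(\theta_0)$ outside the $\epsilon$-ball as well, with probability tending to one. Under the null, $\theta_0$ is feasible in both maximization problems. Hence both maximizers lie within $2\|S_n(\theta_0)-\lambda\|/c=O_P(n^{-1/2})$ of $\theta_0$. ∎
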